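\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\score}{\operatorname{sc}}

\title{On the Round Complexity of Learning Halfspaces\\ from Private or Compressed Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of interaction are needed to PAC learn a halfspace on $\{0,1\}^d$ from machines that are locally private or can send only a few bits. Daniely and Feldman proved an exponential lower bound for one round, and Dagan and Feldman asked what happens with several. We show that there is a threshold at about $d$ rounds. Up to a small constant times $d/\log d$ rounds, every locally private protocol needs $2^{\Omega(d)}$ machines, even if it is fully interactive. With $o(d/\log d)$ rounds and $2^{o(d)}$ machines, a machine must be allowed $(1-o(1))d$ bits, which is essentially a whole example. On the other side of the threshold, one bit per machine is enough: $O(d\log^7 d)$ rounds suffice with quasi-polynomially many machines, and $O(d^{1+a})$ rounds suffice with polynomially many, for every fixed $a>0$.
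\end{abstract}

\section{Introduction}
Training data often stay on the devices that produced them. A device may release only a short or randomized message about its examples, because bandwidth is scarce \cite{BD98,SVW16} or because the examples are sensitive \cite{KLNRS11}. A coordinator can compensate by choosing new questions after seeing earlier answers. Every such round is slow, so the number of rounds is a resource in its own right \cite{STU17}.

For a concrete case, suppose each of $k$ machines holds one point of $\{0,1\}^d$, labeled by an unknown halfspace. If the machines may send all $d+1$ bits, then one round and $O(d)$ machines suffice. If they may send one bit each, then polynomially many rounds and machines suffice \cite{BFKV98,DV04}. How many rounds are really needed? Can a much larger number of machines replace most of them? And does it help to let each machine send half of its bits?

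In this work we answer these questions. The one-round case was treated by Daniely and Feldman \cite{DF19} and, for large margins, by Dagan and Feldman \cite{DF20}. The latter paper leaves open whether linear classification is possible in a small number of rounds, and notes that no lower bound is known even for general halfspaces. It also points out that general locally private protocols are stronger than statistical query algorithms \cite{JMR20}, and so may need a different proof.

\subsection{Our Contributions}
We measure privacy and communication by one budget $b$. We prove that a $t$-round protocol on $k$ machines, each holding $s$ examples, can learn halfspaces only if
\[
b+2\log k\;\ge\; d-O\big((t+s)\log d\big).
\]
Thus a round of interaction saves at most $O(\log d)$ bits per machine. The bound holds for arbitrary output hypotheses, for weak learning, and for machines that speak in many rounds. When each machine holds one example and speaks once, an outlier rate as small as $2^{-o(d)}$ removes the factor $2$. For $t=o(d/\log d)$ the number of machines needed is then $2^{d-b\pm o(d)}$, which a generic one-round protocol attains.

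We then give a one-bit protocol with $O(d^{1+10/L}\log^7 d)$ rounds and $d^{O(L)}$ machines, for any integer $1\le L\le\lceil\log d\rceil$ and constant error. Together, the two bounds determine the round complexity up to logarithmic factors for every number of machines between $d^{O(\log d)}$ and $2^{0.49d}$. They also show that its exponent is $1$ for polynomially many machines.

Finally, we derive lower bounds for online learners that compress their stream, for statistical queries, and for halfspaces with margin $\gamma$. In the last case, $t$ rounds require $\exp(\gamma^{-\Omega(1/t)})$ machines, for $t$ up to order $\log(1/\gamma)/\log\log(1/\gamma)$.

\subsection{Related Works}
Our plan comes from Feng's study of robust distributed PAC learning \cite{Feng17}: fix a hard distribution, analyze one round, and reach $t$ rounds by round elimination \cite{MNSW98}. That paper also pairs its lower bounds with a reweighting protocol and transfers them to online learning. It concerns total communication in terms of the VC-dimension, and does not consider privacy or limits on each machine. We prove our own round elimination lemma and use none of its theorems. Kane \emph{et al.}\ \cite{KLMY19} apply round elimination to half-planes in a two-party model where whole examples are exchanged.

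The closest lower bounds are $2^{\Omega(d)}$ machines for protocols whose label-dependent queries are non-adaptive \cite{DF19}, and $\exp(\gamma^{-\Omega(1)})$ machines for one round and margin $\gamma$ \cite{DF20}. From \cite{DF20} we take the idea of hiding a heavy atom behind a light one-sided tail with matching moments; see also \cite{DKS17}. Our Fourier estimate is related to the discrepancy bounds in \cite{GHR92,HHL20}. The new step is to nest many such layers over the \emph{same} Boolean coordinates, so that each layer costs $O(\log d)$ extra bits and is still exponentially well hidden. Ghazi \emph{et al.}\ \cite{GKM21} showed that one round suffices if every machine holds $\mathrm{poly}(d)$ examples. Our bound shows that $\Omega(d/\log d)$ examples are necessary for this.

The statistical query algorithms of \cite{BFKV98,DV04} rescale the data or the space between runs of a perceptron-type method. To our knowledge, no earlier analysis gives fewer than $d^2$ rounds on the cube. We keep the rescaling. We replace the perceptron by an outlier filter from robust statistics \cite{DHL19,JLT20,DKPP22}, which we analyze with Newman's polynomials \cite{Newman64}. These polynomials were used for learning in \cite{KS08}.

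\section{Problem Setup and Preliminaries}
We write $\log$ for $\log_2$, $D\phi$ for the expectation of $\phi$ under $D$, and $D^s$ for the law of $s$ independent draws. Throughout, $d\ge2$ and $k,s,t\ge1$.

\paragraph{PAC Learning of Halfspaces}
A distribution $D$ on $\{0,1\}^d\times\{\pm1\}$ is \emph{realizable} if some affine function $f$ has $yf(x)>0$ on its support. The error of a hypothesis $h$ is $\Pr_D[h(x)\ne y]$, and $h$ need not be a halfspace. A protocol \emph{weakly learns} halfspaces if its expected error is at most $1/2-1/d$ for every realizable $D$. For $d\ge10$, this includes every protocol that reaches error $0.1$ with probability $2/3$.

With \emph{outlier rate} $\lambda$, each example is replaced with probability $\lambda$ by a draw from an arbitrary fixed distribution, and the error is still measured under $D$. This is a special case of the malicious errors considered in \cite{Feng17}. Unless stated otherwise, $\lambda=0$.

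\paragraph{Distributed Protocols and Rounds}
Each of $k$ machines holds an independent data set $z\sim D^s$. In round $j=1,\dots,t$, all machines see the transcript $\pi_{<j}$ of the earlier rounds. They then simultaneously send messages, possibly empty, from a countable set. At the end, a coordinator computes $h$ from the transcript. Public and private coins are allowed, and computation is free.

Let $\ell_i(z;\pi_{\le j})$ be the probability that machine $i$, holding $z$, sends the messages assigned to it in $\pi_{\le j}$ when it is shown the other messages in $\pi_{<j}$. For fixed public coins, the probability of $\pi_{\le j}$ given all the data is $\prod_i\ell_i(z_i;\pi_{\le j})$.

\paragraph{Statistical Queries}
A statistical query \cite{Kearns98} is a function $\phi$ from examples to $[-1,1]$. An answer with tolerance $\tau$ is any number within $\tau$ of $D\phi$. The queries of one round may depend only on answers from earlier rounds.

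\section{Main Results on Distributed Learning of Halfspaces}
This section states the lower bounds and the protocol. The proofs are in the appendix.

\subsection{Communication Models}
An \emph{environment} for machine $i$ is a deterministic rule that gives the other machines' messages in each round as a function of the earlier transcript. In a fixed environment, let $\ell_o(z)$ be the probability that the first $j$ messages of machine $i$ form the sequence $o$. Then $\sum_o\ell_o(z)=1$ for every $z$.

\begin{definition}[Budget]
A protocol has \emph{budget} $b$ if $\sum_o\sup_z\ell_o(z)\le2^b$ for every choice of public coins, machine, environment and $j$.
\end{definition}

This is a bound on maximal leakage \cite{IWK20}. It covers two standard models.
\begin{enumerate}
\item \emph{Limited communication.} Each machine sends at most $b$ bits in total, and the length of each message is determined by the earlier transcript. Then at most $2^b$ sequences $o$ are possible.
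\item \emph{Local differential privacy.} The protocol is $\epsilon_0$-locally private if $\ell_i(z;\pi)\le\exp(\epsilon_0)\,\ell_i(z';\pi)$ for all $i,z,z',\pi$. The budget is then $\epsilon_0/\ln2$. By the product formula above, this is the usual fully interactive definition, in which only the transcript as a whole has to be private. (Machines may be taken to stay silent after an impossible transcript.)
\end{enumerate}

\subsection{The Hard Distribution and the Bound for $1$ Round}
The weight vector will be a sum of random vectors at geometrically decreasing scales, which we call \emph{keys}. We arrange that one round reveals only one new key.

Fix integers $p\ge2$ and $1\le m,s,T\le p$, and put
\[
\alpha=p^{-2},\quad N=48p^2,\quad c=\frac{\alpha}{8N^4},\quad R=p+2,\quad \delta=\frac cR,\quad
\eta=16\cdot2^{-m}\Big(\frac{8R}{\delta^2}\Big)^{s}.
\]
Thus $1/\delta=p^{O(1)}$ and $\eta=2^{-m}p^{O(s)}$.

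\begin{lemma}[One-Sided Masking]\label{lem:mask}
For every $a\in[-c,c]$ there is a probability measure $\mu_a$ with the following properties. It consists of an atom of mass $1-\alpha$ at $a$ and a density $g_a$ on $[c,c+1]$. The density is a polynomial of degree less than $N$ with values in $[0,2\alpha]$. The moments of $\mu_a$ of order less than $N$ do not depend on $a$.
\end{lemma}

Draw independent uniform keys $v_1,\dots,v_T\in[0,1]^m$ and let $w=\sum_j\delta^{j-1}v_j$. To generate an example, draw independent uniform $x\in\{0,1\}^m$, $y\in\{\pm1\}$ and $\xi\in[0,1]$. Set $u_T=y(1+\xi)$, and for $j=T,\dots,1$ set
\begin{equation}\label{eq:rec}
u_{j-1}=\langle v_j,x\rangle+ye_j,\qquad e_j\sim\mu_{y\delta u_j}.
\end{equation}
By induction $|u_j|\le R$, so $|\delta u_j|\le c$ and the recursion is well defined. The example is the point $(x,u_0)$ with label $y$. Call its law $D$. Since $e_j\ge y\delta u_j$ always holds,
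\begin{equation}\label{eq:margin}
y\,\big(u_0-\langle w,x\rangle\big)\ \ge\ \delta^T.
\end{equation}
So $D$ is labeled by a halfspace, with no noise.

For $1\le r\le T$, let $D_r$ be the law obtained by starting \eqref{eq:rec} from $u_r=\xi$ instead. It depends only on $v_1,\dots,v_r$. Put $D_{T+1}=D$. The next lemma says that a test chosen without knowledge of $v_r$ cannot see past level $r$.

\begin{lemma}[Bound for $1$ Round]\label{lem:one}
Let $1\le r\le T$ and fix all keys except $v_r$. There is a probability measure $\nu_r$ on data sets, depending only on $v_1,\dots,v_{r-1}$, such that every bounded measurable function $\phi$ of a data set satisfies
\[
\E_{v_r}\big(D_{r+1}^s\phi-D_r^s\phi\big)^2\ \le\ \eta\,\nu_r(\phi^2).
\]
Under $\nu_r$, the pair $(x,y)$ of each example is uniform.
\end{lemma}

\subsection{Lower Bound for $t$-Round $k$-Machine Protocols}
Let $T=t+1$. In the real run of a protocol, machine $i$ sends its round-$j$ message with conditional probability
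\[
P_{ij}=\frac{D^s\ell_i(\cdot\,;\pi_{\le j})}{D^s\ell_i(\cdot\,;\pi_{<j})}.
\]
The \emph{reduced run} uses instead the probability $Q_{ij}$ given by the same formula with $D_j$ in place of $D$. In both runs, a fixed message is sent if the denominator vanishes. The first $j$ rounds of the reduced run can be generated from $v_1,\dots,v_j$ without any data. So each round is eliminated at the price of one key, and the last key is never used.

\begin{lemma}[Round Elimination]\label{lem:elim}
Consider a $t$-round $k$-machine protocol with budget $b$. In expectation over the keys:
\begin{enumerate}
\item[(a)] the real and reduced transcripts are at total variation distance at most $ktT\sqrt{2^b\eta}$;
\item[(b)] every hypothesis chosen independently of $v_T$, given the other keys, has error at least $\frac12-\frac1{2p}-\sqrt\eta$ under $D$.
\end{enumerate}
\end{lemma}

By \eqref{eq:margin}, the coordinate $u_0$ can be rounded to $O(t\log p)$ bits. All remaining coordinates of the cube are available for $x$, which gives our main result.

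\begin{theorem}[Lower Bound for $t$-Round $k$-Machine Protocols]\label{thm:main}
There is an absolute constant $C$ with the following property. If a $t$-round $k$-machine protocol with budget $b$ and $s$ examples per machine weakly learns halfspaces on $\{0,1\}^d$, then
\[
b+2\log k\ \ge\ d-C(t+s)\log d.
\]
\end{theorem}

\begin{corollary}
If $t+s\le d/(50C\log d)$, an $\epsilon_0$-locally private weak learner needs $k\ge\exp(-\epsilon_0/2)\,2^{0.49d}$ machines. If $t+s=o(d/\log d)$ and $k=2^{o(d)}$, a weak learner with limited communication needs $b\ge(1-o(1))d$.
\end{corollary}

\subsection{Lower Bound in the Presence of Outliers}
A very small rate of uniformly random outliers makes the dependence on $k$ exact.

\begin{theorem}[Lower Bound with Outliers]\label{thm:outliers}
Let $s=1$ and $0<\lambda<1/2$. Suppose a $t$-round $k$-machine protocol with budget $b$, in which each machine speaks in at most one round, weakly learns halfspaces at outlier rate $\lambda$. Then
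\[
b+\log k\ \ge\ d-\log(1/\lambda)-O(t\log d).
\]
\end{theorem}

Appendix~\ref{app:upper} shows that $O(d\,2^{d-b})$ machines sending $b$ bits each suffice in one round, for constant error and small $\lambda$. When $\lambda=2^{-o(d)}$, a protocol as in Theorem~\ref{thm:outliers} with $o(d/\log d)$ rounds can therefore save only a factor $2^{o(d)}$.

\subsection{A Round-Efficient Protocol: Peel and Rescale}\label{sec:alg}
We now show that the range of $t$ in Theorem~\ref{thm:main} is nearly the best possible. The protocol keeps an active set $S$ of points. It treats each class in turn as outliers relative to the other class. A spectral filter finds regions where these outliers are in the majority, labels the regions, and removes them from $S$. The points that remain are close to the target hyperplane on average, so whitening them doubles the margin.

Append a constant coordinate $1$ to each point and let $n=d+1$. For an integer $1\le L\le\lceil\log d\rceil$, set
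\begin{gather*}
P=\lceil n\log n\rceil+1,\quad \rho=\sqrt{2Pn},\quad \gamma=\frac1{8\rho},\quad \beta=\gamma^{1/L},\quad \kappa=\frac{\beta}{24},\\
\theta=\beta\Big(\frac\gamma2\Big)^{2L+2},\quad J=(n+1)^{L+1},\quad r=\Big\lceil\frac{32\ln J}{\beta}\Big\rceil,\quad \zeta=\frac{\kappa^2\theta^2}{48}.
\end{gather*}
For a second-moment matrix $M$, let $\Est(M,a)$ denote a symmetric matrix with
\[
M+\tfrac a2I\ \preceq\ \Est(M,a)\ \preceq\ M+aI.
\]
One round of statistical queries provides it: estimate $M$ entrywise to spectral error $a/4$, then add $\frac{3a}4I$. We write $\one_{S,\sigma}$ for the indicator of $\{x\in S,\ y=\sigma\}$.

\begin{algorithm}[ht]
\caption{Peel and Rescale ({\sc Pr})}\label{alg:pr}
\begin{algorithmic}
\STATE \textbf{Initialization:} $S=\{0,1\}^d\times\{1\}$, $A=I/\sqrt n$, $h\equiv0$.
\FOR{$P$ phases}
\STATE $\psi(x):=\big((1,Ax)/\sqrt2\big)^{\otimes(L+1)}\in\mathbb R^J$;
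\FOR{$\lceil(2/\beta)\ln(1/\theta)\rceil$ sweeps}
\STATE {\sc Filter}$(+1)$; {\sc Filter}$(-1)$;
\ENDFOR
\STATE $\Sigma:=\Est\big(\E[(Ax)(Ax)^\top\one_S],\gamma^2\big)$;
\STATE $A:=\rho^{-1}\Sigma^{-1/2}A$; discard from $S$ all $x$ with $\|Ax\|>1$;
\ENDFOR
\STATE \textbf{Output:} $h$, with values in $\{-1,0,1\}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{{\sc Filter}$(\sigma)$}\label{alg:filter}
\begin{algorithmic}
\STATE $\chi(x):=\Est\big(\E[\psi\psi^\top\one_{S,-\sigma}],\theta\big)^{-1/2}\psi(x)$;
\LOOP
\STATE $\widetilde G:=\Est\big(\E[\chi\chi^\top\one_{S,\sigma}],\beta/(64r)\big)$; \textbf{return} if $\|\widetilde G\|\le1+\beta/2$;
\STATE $\score(x):=\chi(x)^\top\widetilde G^{r-1}\chi(x)/\tr\widetilde G^{r-1}$;
\STATE $B_i:=\{x\in S: i\kappa\le\score(x)<(i+1)\kappa\}$ for $0\le i\le2/(\theta\kappa)$;
\STATE obtain estimates $\widetilde m_i^\pm$ of $m_i^\pm=\Pr[x\in B_i,\ y=\pm\sigma]$ with tolerance $\zeta$;
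\STATE for all $i$ with $\widetilde m_i^+\ge(1+\kappa)\widetilde m_i^-+3\zeta$, set $h:=\sigma$ on $B_i$ and remove $B_i$ from $S$;
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weak}
For every realizable distribution and all valid query answers, {\sc Pr} outputs $h$ with $\E[yh(x)]\ge\kappa/6$. It uses $O(d\beta^{-3}L^3\log^4d)$ rounds and $d^{O(L)}$ queries of tolerance $d^{-O(L)}$.
\end{lemma}

Reweighting the examples turns {\sc Pr} into a strong learner.

\begin{theorem}[Round Complexity Upper Bound]\label{thm:upper}
Let $1\le L\le\lceil\log d\rceil$ be an integer and $0<\epsilon<1/2$. Halfspaces on $\{0,1\}^d$ can be learned to error $\epsilon$, with probability $0.99$, in
\[
O\big(d^{1+10/L}L^3\log^4d\,/\,\epsilon\big)
\]
rounds by $d^{O(L)}\epsilon^{-O(1)}$ machines, each holding one example and sending one bit. The protocol tolerates an outlier rate of $\epsilon d^{-O(L)}$. For $\epsilon_0\le1$, it can be made $\epsilon_0$-locally private with $O(\epsilon_0^{-2})$ times as many machines.
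\end{theorem}

For constant $\epsilon$, the choice $L=\lceil\log d\rceil$ gives $O(d\log^7d)$ rounds. A constant $L>10/a$ gives $O(d^{1+a})$ rounds with polynomially many machines. In both cases Theorem~\ref{thm:main} requires $\Omega(d/\log d)$ rounds.

\section{Online Learning of Halfspaces}
Consider an online learner that reads a stream of $k$ independent examples and retains only a $b$-bit encoding of each. It follows a \emph{schedule}, which is a preset sequence of possibly randomized encoders. At any time it may adopt a new schedule, based on the encodings retained so far.

\begin{lemma}\label{lem:online}
An online learner that uses at most $t$ schedules can be simulated by a $t$-round protocol with $kt$ machines, $s=1$ and budget $b$.
\end{lemma}

Combining this lemma with Theorem~\ref{thm:main} gives the following bound.

\begin{theorem}[Lower Bound on Space per Example]
An online learner that weakly learns halfspaces from $k$ examples with at most $t$ schedules needs $b\ge d-2\log k-O(t\log d)$.
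\end{theorem}

On a stream of polynomial length, a learner must therefore revise its encoders $\Omega(d/\log d)$ times to save even one percent of the bits. By Theorem~\ref{thm:upper}, $O(d^{1+a})$ revisions bring the cost down to one bit per example.

\section{Conclusions}
Learning halfspaces from locally private or compressed examples takes about $d$ rounds, and even exponentially many machines (up to $2^{0.49d}$) reduce this by at most polylogarithmic factors compared with quasi-polynomially many. Some gaps remain. With polynomially many machines, our bounds are $\Omega(d/\log d)$ and $O(d^{1+a})$. Without outliers, we do not know whether the factor $2$ in Theorem~\ref{thm:main} is needed. We also do not claim that the large-margin bound in Appendix~\ref{app:other} is tight.

\appendix
\section{Lower Bounds for Other Settings}\label{app:other}
\subsection{Lower Bound for Statistical Queries}
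\begin{theorem}
If $q$ statistical queries of tolerance $\tau\le1$, made in $t$ rounds, weakly learn halfspaces on $\{0,1\}^d$, then $q/\tau^2\ge2^{d-O(t\log d)}$.
\end{theorem}
\begin{proof}
Use the embedding of Appendix~\ref{app:main} with $s=1$. Consider the run in which each round-$j$ query $\phi$ is answered by $D_j\phi$. Its round-$j$ queries depend only on $v_1,\dots,v_{j-1}$. Lemma~\ref{lem:one} and the triangle inequality give $\E(D\phi-D_j\phi)^2\le T^2\eta$. So all these answers are valid for $D$, except with probability $qT^2\eta/\tau^2$.

Let the oracle give these answers when they are valid, and exact answers otherwise. By Lemma~\ref{lem:elim}(b), weak learning requires $qT^2\eta/\tau^2+\sqrt\eta\ge1/(2d)$. Since $\eta=2^{-d+O(t\log d)}$, the claim follows.
\end{proof}

\subsection{Lower Bound for Large Margins}
A distribution on the unit ball has margin $\gamma$ if $y\langle w,x\rangle\ge\gamma$ almost surely for some unit vector $w$.

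\begin{theorem}
There is a constant $c_0>0$ with the following property. Let $\gamma\le c_0$, $s=1$ and $t\le c_0\log(1/\gamma)/\log\log(1/\gamma)$. If a $t$-round $k$-machine protocol with budget $b$ has expected error at most $0.4$ on all distributions with margin $\gamma$ in dimension $\lceil1/\gamma\rceil$, then $b+2\log k\ge\gamma^{-c_0/t}$.
\end{theorem}
\begin{proof}
Take $m=p$ and $T=t+1$. We have $\|(x,u_0)\|^2\le p+R^2$ and $\|(-w,1)\|^2\le4p+1$. After scaling into the unit ball, \eqref{eq:margin} gives margin at least $p^{-C_1T}$ for an absolute constant $C_1\ge1$.

Choose $p=\lfloor\gamma^{-1/(C_1T)}\rfloor$ and pad the points with zeros. If $c_0$ is small, then $p$ exceeds both $T$ and any prescribed constant. Lemma~\ref{lem:elim} gives $kT^2\sqrt{2^b\eta}\ge1/20$. Hence
\[
b+2\log k\ \ge\ p-O(\log p)\ \ge\ \sqrt{p+1}\ \ge\ \gamma^{-1/(4C_1t)}.\qedhere
\]
\end{proof}

\section{Proofs of Main Results}
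\subsection{Tools}
As in Yao's principle, it suffices to bound the expected error over random keys for each fixed value of the public coins. We also use two classical facts about an interval $I$ of length $1$.
\begin{itemize}
\item The orthonormal Legendre polynomials $L_0,L_1,\dots$ of $I$ satisfy $|L_i|\le\sqrt{2i+1}$ on $I$.
\item (Markov's inequality.) A polynomial $q$ of degree at most $N$ satisfies $\max_I|q'|\le2N^2\max_I|q|$.
\end{itemize}
We write $\widehat f(\omega)=\int f(u)\exp(\mathrm i\langle\omega,u\rangle)\,du$. Call a real random variable \emph{$V$-smooth} if its characteristic function has modulus at most $V/|\omega|$. A uniform variable on an interval of length $1$ is $2$-smooth. Shifts and sign changes preserve smoothness.

\subsection{Proof of One-Sided Masking, Lemma~\ref{lem:mask}}
\begin{proof}
Let $I=[c,c+1]$ and $K(a,e)=\sum_{i<N}L_i(a)L_i(e)$. Then $\int_Iq(e)K(a,e)\,de=q(a)$ for every real $a$ and every polynomial $q$ of degree less than $N$. Also $|K|\le N^2$ on $I\times I$.

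Fix $e\in I$. By Markov's inequality, the $l$-th derivative of $K(\cdot,e)$ at $c$ has modulus at most $(2N^2)^lN^2$. For $|a|\le c$, Taylor expansion at $c$ gives
\[
|K(a,e)-K(c,e)|\le N^2\big(\exp(4cN^2)-1\big)\le8cN^4=\alpha.
\]
So $g_a(e)=\alpha-(1-\alpha)\big(K(a,e)-K(c,e)\big)$ lies in $[0,2\alpha]$ on $I$. For $q$ of degree less than $N$,
\[
(1-\alpha)q(a)+\int_Iq\,g_a=(1-\alpha)q(c)+\alpha\int_Iq.
\]
The right side does not depend on $a$, and it equals $1$ for $q=1$.
\end{proof}

\subsection{Proof of the Bound for $1$ Round, Lemma~\ref{lem:one}}
\begin{proof}
Write $v=v_r$. Collect the points $x$ of a data set as the rows of $X\in\{0,1\}^{s\times m}$, and the labels as $Y\in\{\pm1\}^s$.

\emph{Removing the known levels.} Steps $r-1,\dots,1$ of \eqref{eq:rec} are the same for $D_r$ and $D_{r+1}$ and do not involve $v$. For $u\in[-R,R]^s$, let $\phi_{X,Y}(u)$ be the expectation of $\phi$ when these steps are run on each example from $u_{r-1}=u$. Set $\phi_{X,Y}=0$ outside $[-R,R]^s$. Let $\nu_r$ be the law of the resulting data set when $X,Y,u$ are independent and uniform. By Jensen's inequality and Plancherel's identity,
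\begin{equation}\label{eq:norm}
\int\E_{X,Y}|\widehat\phi_{X,Y}(\omega)|^2\,d\omega\ \le\ (2\pi)^s(2R)^s\,\nu_r(\phi^2).
\end{equation}

\emph{The offsets at level $r$.} Extended by zero, $g_a$ has at most $N$ monotone pieces on $I$ and two jumps. Its total variation is thus at most $2\alpha(N+2)\le N$, so $|\widehat g_a(\omega)|\le N/|\omega|$. Consequently, if $u_j$ is $V$-smooth given $(x,y)$, then $e_j$ and $u_{j-1}$ are $(V/\delta+N)$-smooth given $(x,y)$.

Under both $D_r$ and $D_{r+1}$, the variable $u_r$ is either uniform on a unit interval or obtained from such a variable by one step. Since $N\le1/\delta$, it is $(3/\delta)$-smooth. Hence the offset $ye_r$ is $V$-smooth for $V=4/\delta^2$.

Given $(X,Y)$, the $s$ offsets are independent, lie in $[-2,2]$, and do not depend on $v$. Let $f_{X,Y}$ be the difference between their joint densities under $D_{r+1}$ and $D_r$. Then
\begin{equation}\label{eq:env}
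|\widehat f_{X,Y}(\omega)|\le2\mathcal E(\omega),\quad\text{where}\quad \mathcal E(\omega)=\prod_{l=1}^s\min\{1,V/|\omega_l|\}\quad\text{and}\quad\int\mathcal E^2=(4V)^s.
\end{equation}
By Plancherel's identity,
\[
D_{r+1}^s\phi-D_r^s\phi=\E_{X,Y}\int\phi_{X,Y}(Xv+e)f_{X,Y}(e)\,de=(2\pi)^{-s}\int\Gamma_\omega(v)\,d\omega,
\]
where
\[
\Gamma_\omega(v)=\E_X\big[a_\omega(X)\exp(-\mathrm i\langle\omega,Xv\rangle)\big],\qquad a_\omega(X)=\E_Y\Big[\widehat\phi_{X,Y}(\omega)\overline{\widehat f_{X,Y}(\omega)}\Big].
\]
We claim that for every $\omega$,
\begin{equation}\label{eq:freq}
\E_v|\Gamma_\omega(v)|^2\ \le\ 16\cdot2^{-m}\,\mathcal E(\omega)^2\;\E_{X,Y}|\widehat\phi_{X,Y}(\omega)|^2.
\end{equation}

\emph{Low frequencies.} Suppose $\|\omega\|_\infty<4p$. Then $\mathcal E(\omega)=1$, and $|\langle\omega,e\rangle|\le8p^2$ on $[-2,2]^s$. By Lemma~\ref{lem:mask} and the independence of the offsets, $f_{X,Y}$ is orthogonal to all polynomials of degree less than $N$. Taylor's theorem and $N!\ge(N/3)^N$ give
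\[
|\widehat f_{X,Y}(\omega)|\le2(8p^2)^N/N!\le2\cdot2^{-N}.
\]
This implies \eqref{eq:freq}, because $N\ge m$.

\emph{High frequencies.} Suppose $|\omega_l|\ge4p$ for some $l$. Let $X'$ be an independent copy of $X$, and let
\[
\mathcal K(X,X')=\E_v\exp\big(-\mathrm i\langle\omega,(X-X')v\rangle\big).
\]
Denote the columns of $X$ by $X_1,\dots,X_m$. The coordinates of $v$ are independent and $2$-smooth, so
\[
|\mathcal K(X,X')|\le\prod_{i=1}^m\min\Big\{1,\frac2{|\langle\omega,X_i-X_i'\rangle|}\Big\}.
\]
Flipping entry $l$ of $X_i'$ changes $\langle\omega,X_i-X_i'\rangle$ by at least $4p$. So for fixed $X$, each factor is at most $1/p$ with probability at least $1/2$. The columns of $X'$ are independent, and therefore
\[
\E_{X'}|\mathcal K(X,X')|\le\Big(\frac{1+1/p}2\Big)^m\le3\cdot2^{-m}.
\]
Now use $|a\bar a'|\le(|a|^2+|a'|^2)/2$ and the symmetry of $|\mathcal K|$:
\[
\E_v|\Gamma_\omega(v)|^2=\E_{X,X'}\big[a_\omega(X)\overline{a_\omega(X')}\,\mathcal K(X,X')\big]\le3\cdot2^{-m}\,\E_X|a_\omega(X)|^2.
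\]
With \eqref{eq:env}, this gives \eqref{eq:freq}.

\emph{Summing over frequencies.} Apply Minkowski's integral inequality, then \eqref{eq:freq}, the Cauchy--Schwarz inequality and \eqref{eq:norm}:
\[
\E_v\big(D_{r+1}^s\phi-D_r^s\phi\big)^2\le(2\pi)^{-2s}\cdot16\cdot2^{-m}(4V)^s\cdot(2\pi)^s(2R)^s\,\nu_r(\phi^2).
\]
The right side is at most $16\cdot2^{-m}(2RV)^s\nu_r(\phi^2)=\eta\,\nu_r(\phi^2)$.
\end{proof}

\subsection{Proof of Round Elimination, Lemma~\ref{lem:elim}}
\begin{proof}
(a) Given the keys, the real and reduced transcripts have laws $\prod_{i,j}P_{ij}$ and $\prod_{i,j}Q_{ij}$. Generate the reduced run using an independent random seed for each message. Then \emph{mark} each message independently with probability $(1-P_{ij}/Q_{ij})_+$.

A given transcript appears without marks with probability $\prod_{i,j}\min\{P_{ij},Q_{ij}\}$. This is at most its probability in either run. So the total variation distance is at most the probability that some message is marked. It suffices to show, for each $i$ and $j$, that machine $i$ gets its first mark in round $j$ with probability at most $T\sqrt{2^b\eta}$.

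Fix the seeds of the other machines. These machines now form an environment for machine $i$. Their messages before round $j$ depend on the keys only through $v_1,\dots,v_{j-1}$. The same is therefore true of the functions $\ell_o$, for all sequences $o$ of length $j$.

Machine $i$ sends a sequence $o'$ of length $j-1$ without marks with probability at most $D^s\ell_{o'}$. Its next message is then marked with probability equal to the total variation distance between $P_{ij}$ and $Q_{ij}$. For nonzero nonnegative vectors $a,a'$,
\[
\|a\|_1\cdot\frac12\Big\|\frac a{\|a\|_1}-\frac{a'}{\|a'\|_1}\Big\|_1\le\|a-a'\|_1.
\]
The same bound holds for a zero vector if its normalization is read as any probability vector. Apply it to $a=(D^s\ell_o)_o$ and $a'=(D_j^s\ell_o)_o$, where $o$ ranges over the extensions of $o'$, and sum over $o'$. The probability of a first mark in round $j$ is then at most
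\[
\E\sum_o|D^s\ell_o-D_j^s\ell_o|\ \le\ \sum_{r=j}^T\E\sum_o|D_{r+1}^s\ell_o-D_r^s\ell_o|\ \le\ \sqrt\eta\,\sum_{r=j}^T\E\sum_o\sqrt{\nu_r(\ell_o^2)}.
\]
The last step is Lemma~\ref{lem:one}, which applies because $\ell_o$ does not depend on $v_r$ for $r\ge j$. Finally, by Cauchy--Schwarz and the budget,
\[
\sum_o\sqrt{\nu_r(\ell_o^2)}\le\Big(\sum_o\sup_z\ell_o(z)\Big)^{1/2}\Big(\sum_o\nu_r\ell_o\Big)^{1/2}\le2^{b/2}.
\]

(b) In \eqref{eq:rec}, each step uses the atom with probability $1-\alpha$, whatever happened before. So $D_T$ has a mixture component of weight $(1-\alpha)^T\ge1-1/p$ in which $u_0=\langle w,x\rangle+\delta^T\xi$. In this component, $y$ is a uniform sign independent of $(x,u_0)$. Every hypothesis thus has error at least $\frac12-\frac1{2p}$ under $D_T$.

Apply Lemma~\ref{lem:one} with $r=T$ to the indicator that the hypothesis errs on the first example. The errors under $D$ and $D_T$ differ by at most $\sqrt\eta$ in expectation.
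\end{proof}

\subsection{Proof of the Lower Bound for $t$-Round $k$-Machine Protocols, Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We may assume $C(t+s)\log d<d$, since otherwise the claim is trivial. Take $p=d$, $T=t+1$ and $\Delta=\delta^T/2$. The integer $\widetilde u=\lfloor(u_0+R)/\Delta\rfloor$ can be written with $B=O(t\log d)$ bits, where $B$ does not depend on $m$. For large $C$ we have $B<d$ and $s,T\le d$. Put $m=d-B$.

Map $(x,u_0)$ to the point of $\{0,1\}^d$ formed by $x$ and the bits of $\widetilde u$. This map does not depend on the keys. By \eqref{eq:margin},
\[
y\,\big(\Delta\widetilde u-R-\langle w,x\rangle\big)\ge\delta^T/2>0.
\]
The expression in parentheses is affine in the $d$ bits, so the image of $D$ is realizable.

Run the given protocol on the images of the examples. The output of the reduced run does not depend on $v_T$. By Lemma~\ref{lem:elim}, the expected error of the real run is at least
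\[
\frac12-\frac1{2d}-\sqrt\eta-ktT\sqrt{2^b\eta}\ \ge\ \frac12-\frac1{2d}-kT^2\sqrt{2^b\eta}.
\]
Weak learning forces $kT^2\sqrt{2^b\eta}\ge1/(2d)$. Since $\eta=2^{B-d}d^{O(s)}$, taking logarithms completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound with Outliers, Theorem~\ref{thm:outliers}}
\begin{proof}
Use the embedding above, and identify each distribution with its image. Let the outliers follow the uniform distribution $U$ on $\{0,1\}^d\times\{\pm1\}$. Define the real and reduced runs using $(1-\lambda)D+\lambda U$ and $(1-\lambda)D_j+\lambda U$. Since $(x,y)$ is uniform under $\nu_r$, we have $\nu_r\le2^BU$ pointwise.

Condition on $v_1,\dots,v_{j-1}$ and on the first $j-1$ rounds of the reduced run. The remaining keys are still independent and uniform. A machine that speaks in round $j$ has not spoken before. Let $\ell_o(z)$ be the probability that it sends $o$. By Lemma~\ref{lem:one} and the triangle inequality,
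\[
\E(D\ell_o-D_j\ell_o)^2\le T^2\eta\,2^B\,U(\ell_o^2)\le T^2\eta\,2^B\,(U\ell_o)\sup_z\ell_o(z).
\]
The reduced probability of $o$ is at least $\lambda U\ell_o$. So the expected $\chi^2$-divergence of the real message from the reduced message is at most $T^2\eta2^{B+b}/\lambda$.

Kullback--Leibler divergence is at most $\chi^2$-divergence, and it adds over the machines in a round. By Pinsker's inequality, the two conditional laws of round $j$ are at expected total variation distance at most $T\sqrt{k\eta2^{B+b}/\lambda}$. Couple the runs round by round and apply Lemma~\ref{lem:elim}(b). Weak learning then requires
\[
tT\sqrt{k\eta2^{B+b}/\lambda}+\sqrt\eta\ \ge\ 1/(2d).
\]
Since $\eta2^B=2^{-d+O(t\log d)}$, the theorem follows.
\end{proof}

\subsection{Proof of the Reduction from Online Learning, Lemma~\ref{lem:online}}
\begin{proof}
In round $j$, let $k$ fresh machines apply the encoders of the $j$-th schedule. The coordinator feeds their messages to the learner in order, until the learner stops or changes its schedule. It ignores the remaining messages. The learner's view has the same law as on a real stream.
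\end{proof}

\section{Proof on the {\sc Pr} Algorithm, Theorem~\ref{thm:upper}}
We use the notation of Section~\ref{sec:alg}. During each phase, $\|Ax\|\le1$ and hence $\|\psi(x)\|\le1$ on $S$. Let $M_\sigma=\E[\psi\psi^\top\one_{S,\sigma}]$.

\begin{lemma}\label{lem:filter}
{\sc Filter}$(\sigma)$ returns after $O(\beta^{-2}L^2\log^2d)$ iterations. Every removed set $B_i$ has $m_i^+\ge(1+\kappa)m_i^-$. The matrices after and before the call satisfy
\[
M_\sigma^{\rm new}\ \preceq\ (1+\beta/2)\big(M_{-\sigma}^{\rm old}+\theta I\big).
\]
\end{lemma}
\begin{proof}
The second claim follows from the removal rule, and the third from the stopping rule and the definition of $\chi$. It remains to count iterations.

Let $\Lambda=2/\theta$. Throughout the call, $\|\chi\|^2\le\Lambda$ on $S$ and $\E[\chi\chi^\top\one_{S,-\sigma}]\preceq I$. So $0\le\score\le\Lambda$ on $S$, and $\E[\score\cdot\one_{S,-\sigma}]\le1$.

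Consider an iteration that does not return. Let $G$ and $G'$ be the values of $\E[\chi\chi^\top\one_{S,\sigma}]$ before and after it. A set $B_i$ that is kept has $m_i^+\le(1+\kappa)m_i^-+6\zeta$. There are at most $2\Lambda/\kappa$ sets, so
\[
\frac{\tr(\widetilde G^{r-1}G')}{\tr\widetilde G^{r-1}}\le\kappa+\sum_{i\text{ kept}}i\kappa\,m_i^+\le\kappa+(1+\kappa)+\frac{12\zeta\Lambda^2}\kappa=1+\frac\beta8.
\]

We track $\tr G^r$, as in \cite{JLT20,DKPP22}. Since $0\preceq G'\preceq\widetilde G$, every unit eigenvector $z$ of $G'$ satisfies
\[
z^\top\widetilde G^{r-1}z\ge(z^\top\widetilde Gz)^{r-1}\ge(z^\top G'z)^{r-1}.
\]
Hence $\tr(G')^r\le\tr(\widetilde G^{r-1}G')$. Next, H\"older's inequality and $\|\widetilde G\|>1+\beta/2$ give
\[
\tr\widetilde G^{r-1}\le\frac{J^{1/r}\,\tr\widetilde G^r}{1+\beta/2},\qquad\text{and}\qquad J^{1/r}\le\exp(\beta/32)\le2.
\]
Also $\|G\|\ge1$. The triangle inequality for the Schatten $r$-norm then gives
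\[
\tr\widetilde G^r\le\Big(1+\frac{\beta J^{1/r}}{64r}\Big)^r\tr G^r\le\exp(\beta/32)\tr G^r.
\]
Since $1+\beta/2\ge\exp(\beta/3)$, these bounds combine to $\tr(G')^r\le\exp(-\beta/8)\tr G^r$.

The potential starts at most at $\Lambda^r$, and it is at least $1$ in every iteration that does not return. So there are $O(r\beta^{-1}\ln\Lambda)$ iterations. Both $\ln J$ and $\ln\Lambda$ are $O(L\log d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
After a small shift, the target affine function vanishes nowhere on the cube. Let $y(x)$ be its sign. The polyhedron $\{w: y(x)\langle w,x\rangle\ge1\text{ for all }x\}$ is nonempty and has a vertex $w$. By Cramer's rule, $\|w\|_\infty\le n!$. So initially $\|A^{-\top}w\|\le n\cdot n!<2^P$.

\emph{Peeling.} Fix a phase. Let $\bar w=A^{-\top}w/\|A^{-\top}w\|$ and $g(x)=\langle\bar w,Ax\rangle$. On $S$ we have $yg=|g|\le1$. Following Newman \cite{Newman64}, let
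\[
q(a)=a\prod_{i=0}^{L-1}(a+\beta^i),\qquad F=q^2.
\]
For $a\ge0$, replacing $a$ by $-a$ does not increase the modulus of any factor. For $a\in[\gamma,1]$, some $i<L$ has $\beta^{i+1}\le a\le\beta^i$, and the modulus of that factor is multiplied by at most $1-\beta$. Since $F$ is increasing on $[0,1]$,
\begin{equation}\label{eq:newman}
F(-a)\le(1-\beta)F(a)+\beta F(\gamma)\qquad\text{for all }a\in[0,1].
\end{equation}

The function $q(\sigma g(x))$ is a product of $L+1$ linear forms in $(1,Ax)/\sqrt2$, each of norm at most $2$. So it equals $\langle z_\sigma,\psi(x)\rangle$ for a vector with $\|z_\sigma\|^2\le4^{L+1}$. Since $F(\gamma)\ge\gamma^{2L+2}$, we have $\theta\|z_\sigma\|^2\le\beta F(\gamma)$.

Put $\Phi_\sigma=\E[F(|g|)\one_{S,\sigma}]=z_\sigma^\top M_\sigma z_\sigma$. By \eqref{eq:newman},
\[
z_\sigma^\top M_{-\sigma}z_\sigma=\E[F(-|g|)\one_{S,-\sigma}]\le(1-\beta)\Phi_{-\sigma}+\beta F(\gamma).
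\]
Lemma~\ref{lem:filter} now shows that {\sc Filter}$(\sigma)$ ends with
\[
\Phi_\sigma^{\rm new}\le(1-\beta/2)\,\Phi_{-\sigma}^{\rm old}+3\beta F(\gamma).
\]
Neither $\Phi_+$ nor $\Phi_-$ increases during the phase. So each sweep multiplies the positive part of $\max_\sigma\Phi_\sigma-6F(\gamma)$ by at most $1-\beta/2$. Initially $\Phi_\sigma\le F(1)\le4^L$, and $4^L\theta\le F(\gamma)$. Thus after the last sweep, $\Phi_\pm\le7F(\gamma)$.

The ratio $F(a)/a^2$ is increasing for $a>0$, so $a^2\le\gamma^2(1+F(a)/F(\gamma))$. We conclude that
\[
\E[g^2\one_S]\le15\gamma^2.
\]

\emph{Rescaling.} The update of $A$ multiplies $\|A^{-\top}w\|^2$ by $\rho^2\bar w^\top\Sigma\bar w\le16\rho^2\gamma^2=1/4$. The new $A$ satisfies $\E[\|Ax\|^2\one_S]\le n/\rho^2=1/(2P)$. So the points discarded in this phase have mass at most $1/(2P)$.

\emph{Conclusion.} After $P$ phases, $\|A^{-\top}w\|<1$. A point still in $S$ would satisfy $1\le|\langle A^{-\top}w,Ax\rangle|<1$, so $S$ is empty. The discarded points have total mass at most $1/2$. The sets labeled by {\sc Filter} are disjoint and cover the rest. Each contributes $m_i^+-m_i^-\ge\frac\kappa3(m_i^++m_i^-)$ to $\E[yh]$. Hence $\E[yh]\ge\kappa/6$.

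There are $O(d\log d)$ phases, each with $O(\beta^{-1}L\log d)$ sweeps, and each iteration of {\sc Filter} takes two rounds. This gives the stated number of rounds. All matrix dimensions, query ranges, numbers of sets $B_i$ and inverse accuracies are $d^{O(L)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We boost with the capped weights of \cite{DW00}. Let $\iota=\kappa/6$, $W(a)=\min\{1,\exp(-a)\}$ and $\Psi(a)=\int_a^\infty W$. For $|a'|\le1$ we have $|W(a+a')-W(a)|\le2|a'|W(a)$. Therefore
\[
\Psi(a+a')\le\Psi(a)-a'W(a)+(a')^2W(a).
\]

Start from $H\equiv0$. In each step, estimate $\overline W=\E\,W(yH(x))$ with tolerance $\epsilon/4$. If the estimate is at most $3\epsilon/4$, output the sign of $H$. Its error is at most $\overline W\le\epsilon$.

Otherwise $\overline W\ge\epsilon/2$. Run {\sc Pr} on the distribution with density $W(yH(x))/\overline W$ relative to $D$, which is realizable. A query of tolerance $\tau$ to this distribution is answered by the ratio of two queries of tolerance $\epsilon\tau/8$ to $D$. Add $\iota h/2$ to $H$, where $h$ is the output of {\sc Pr}. By Lemma~\ref{lem:weak}, $\E\,\Psi(yH)$ decreases by at least $\iota^2\overline W/4\ge\iota^2\epsilon/8$.

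This potential starts at $1$ and stays positive, so there are $O(\beta^{-2}/\epsilon)$ steps. Since $1/\gamma=O(d^2)$, we have $\beta^{-5}=O(d^{10/L})$. This gives the stated number of rounds.

To answer a query $\phi$, ask fresh machines to send a bit with mean $(1+\phi(x,y))/2$. By Hoeffding's inequality and a union bound, $d^{O(L)}\epsilon^{-O(1)}$ machines answer all queries within half their tolerance, with probability $0.99$. Outliers shift each expectation by at most $2\lambda$, which the other half absorbs. For privacy, pass each bit through randomized response. This costs a factor $O(\epsilon_0^{-2})$ in the number of machines.
\end{proof}

\section{Upper Bound for $1$-Round Protocols}\label{app:upper}
For comparison with Theorem~\ref{thm:outliers}, we record a consequence of the sample simulation idea of Acharya, Canonne and Tyagi \cite{ACT20}.

\begin{theorem}
Let $1\le b\le d$ be an integer and $\lambda\le\epsilon/4$. In one round, $O(2^{d-b}d/\epsilon^2)$ machines sending $b$ bits each can learn halfspaces to error $\epsilon$ with probability $0.99$.
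\end{theorem}
\begin{proof}
Split the $2^{d+1}$ labeled points into $M=O(2^{d-b})$ groups of size at most $2^b-1$. Use public coins to assign a uniformly random group to each machine. A machine sends the index of its example if the example lies in its group, and zero otherwise.

Each example is revealed with probability $1/M$, independently of its value. With high probability the coordinator thus obtains a large constant times $d/\epsilon^2$ independent examples. By VC uniform convergence, the empirical error of every halfspace is then within $\epsilon/4+\lambda\le\epsilon/2$ of its error under $D$. An empirical risk minimizer has error at most $\epsilon$.
\end{proof}

\end{document}
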